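# Exact expansion of the level spacing ratio distribution and sharp limits on its polynomial approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distribution $P(r)$ of the ratio of two consecutive level spacings in the bulk of the three classical random matrix ensembles ($\beta=1,2,4$) at infinite matrix size. We prove that $(1+r)^2P(r)$ is an entire function of $u=r/(1+r)^2$. Explicit recursions give each Taylor coefficient as a finite linear combination of even moments of the ordinary spacing distribution. We then determine how far polynomial expansions can improve on the Wigner-like surmise. In the variable of the fit of Atas, Bogomolny, Giraud and Roux, the best geometric rate of convergence is $3-2\sqrt2$. In the variable $u$, the smallest error at degree $n$ is $[(e\beta+o(1))/4n]^n$. Exact formulas for the level repulsion constants and for the mean GOE ratio follow.

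---

Random matrix theory supplies the reference spectra against which quantum chaos is diagnosed. Its best known statistic, the nearest-neighbor spacing distribution $p(s)$, has been known exactly since the work of Mehta and Gaudin [1,2], and its first moments are tabulated to ten digits [3]. Using it requires unfolding, which is delicate for many-body spectra. Oganesyan and Huse [4] therefore turned to the ratio $r$ of two consecutive spacings, in the form $\tilde r=\min(r,1/r)$.

The standard prediction for this ratio is due to Atas, Bogomolny, Giraud and Roux [5]. From $3\times3$ matrices they obtained the surmise

$$P_W(r)=\frac1{Z_\beta}\frac{(r+r^2)^\beta}{(1+r+r^2)^{1+3\beta/2}},\tag{1}$$

with $\beta=1$ (GOE), $2$ (GUE) or $4$ (GSE). They reduced its error by adding $(1+r)^{-2}$ times a polynomial in $1/(r+1/r)$ with a fitted amplitude. For the GUE they also evaluated the limit of infinite size $N$ numerically from a Fredholm determinant.

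Later refinements used larger matrices [6] or a more flexible ansatz [7]. On the exact side, Nishigaki [8] expressed the GUE distribution through a nonlinear differential system and found $\langle\tilde r\rangle=0.5997504209(1)$. The work closest to ours is that of Buijsman [9], who obtained one GOE average, $\langle\ln(1+r)\rangle$, from the spacing distributions of the GOE and GSE. To our knowledge, the whole of $P(r)$ has not been expressed through $p(s)$ in any ensemble, and no lower bound is known for the error of its polynomial expansions.

This letter settles both points for the three ensembles. We first show that $P(r)$ is an explicit linear transform of $p(s)$, although consecutive spacings are correlated. The transform converts the Gaussian tail of $p(s)$ into a sharp lower bound on polynomial approximations. We then apply it to the mean ratios.

*The ratio distribution and its approximations* – Throughout, $\beta\in\{1,2,4\}$, and the levels are those of the bulk at $N=\infty$ with unit mean spacing. Let $\rho(a,b)=\rho(b,a)$ be the joint density of two consecutive spacings. Then

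$$p(s)=\int_0^\infty\rho(a,s)\,da,\qquad P(r)=\int_0^\infty\rho(rb,b)\,b\,db.\tag{2}$$

The product $(1+r)^2P(r)$ is invariant under $r\to1/r$, so it is a function of either variable

$$u=\frac r{(1+r)^2}\in[0,\tfrac14],\qquad v=\frac1{r+1/r}\in[0,\tfrac12].\tag{3}$$

The second is the variable of Ref. [5]. The smallest errors attainable with polynomials $Q$ of degree at most $n$ are

$$\Delta_n=\min_Q\int_0^\infty\Big|P-\frac{Q(u)}{(1+r)^2}\Big|\,dr,\qquad \Delta_n'=\min_Q\int_0^\infty\Big|P-P_W-\frac{Q(v)}{(1+r)^2}\Big|\,dr.\tag{4}$$

We shall prove that

$$\boxed{\ \lim_{n\to\infty}n\,\Delta_n^{1/n}=\frac{e\beta}4\ }\tag{5}$$

and

$$\boxed{\ \limsup_{n\to\infty}\,(\Delta_n')^{1/n}=3-2\sqrt2.\ }\tag{6}$$

Thus no choice of further terms in the fit of Ref. [5] converges faster than geometrically. Expanding in $u$ gives factorial convergence, and Eq. (5) is the limit of that improvement.

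*Exact expansion* – The origin of Eq. (5) is the representation

$$P(r)=\frac{G(u)}{(1+r)^2},\qquad G(u)=\sum_{m\ge\beta}g_{m,0}\,u^m,\tag{7}$$

in which $G$ is entire, of exponential type exactly $4\beta$. Each $g_{m,0}$ is a finite rational linear combination of the moments

$$\mu_k=\int_0^\infty(\pi s)^{2k}p(s)\,ds,\qquad k\ge0.$$

The coefficients belong to an array $g_{m,k}$, with $k\ge0$ and $g_{m,k}=0$ for $m<\beta$. It is computed from two pairs of relations, which involve auxiliary quantities $\nu_k$ and $h_{m,k}$. The first pair, with $m\ge1$, is

$$\nu_{k+1}=(2k+2)(2k-1)\mu_k+\beta\mu_{k+1}-3g_{1,k},\tag{8}$$

$$h_{m-1,k+1}=m(m+3)g_{m+1,k}-(4m^2+6m+4k)g_{m,k}+\beta g_{m-1,k+1}.\tag{9}$$

The second pair, with $m\ge2$ and $h_{1,k}=0$, is

$$(\beta+1)(\beta+2)h_{2,k}=(2k+3)\big[(2k+2-\beta)(2k+1-\beta)\nu_k+\beta^2\nu_{k+1}\big],\tag{10}$$

$$\begin{aligned}&(2m+\beta-1)\big[2m^2+(3\beta-2)m+2\beta k\big]h_{m,k}\\&\qquad=(m-1)\big[(m+\beta)(m+\beta+1)h_{m+1,k}+\beta^2h_{m-1,k+1}\big].\end{aligned}\tag{11}$$

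They apply as follows.

- For the GOE, Eqs. (8) and (9) hold with $\nu=0$ and $h=0$.
- For the GUE, Eqs. (10) and (11) hold with $\nu=\mu$ and $h=g$.
- For the GSE, all four hold, with $k\ge1$ in Eqs. (10) and (11). They are used in the order (8), (10), (11), (9).

In each case they determine the whole array by induction on $m$.

*Comparison with the surmise and the polynomial fit* – The first coefficient is the level repulsion constant, which also fixes the tail $P(r)\sim g_{\beta,0}\,r^{-\beta-2}$. The relations above give

$$\lim_{r\to0}\frac{P(r)}{r^\beta}=\begin{cases}\frac13\big(\pi^2\langle s^2\rangle-2\big)&\text{(GOE)},\\[2pt] \pi^2\langle s^2\rangle&\text{(GUE)},\\[2pt] \frac{16}{27}\big(\pi^2\langle s^2\rangle+\pi^4\langle s^4\rangle\big)&\text{(GSE)}.\end{cases}\tag{12}$$

Table I compares these values with the approximations of Ref. [5]. In the variable $u$ the surmise reads

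$$(1+r)^2P_W(r)=Z_\beta^{-1}u^\beta(1-u)^{-1-3\beta/2}.\tag{13}$$

The recursions give $g_{\beta+1,0}/g_{\beta,0}=1+3\beta/2$ in all three ensembles. The surmise therefore has the exact ratio of the first two coefficients, although it misses the first one by 4 to 5%. The next coefficients are $g_{3,0}=(66\mu_1-\mu_2-140)/30$ for the GOE and $g_{4,0}=(125\mu_1-2\mu_2)/9$ for the GUE.

| | GOE | GUE | GSE |
|---|---|---|---|
| $\langle s^2\rangle$ | 1.285531 | 1.179994 | 1.104098 |
| $\langle s^4\rangle$ | 3.40742 | 2.33309 | 1.70435 |
| $g_{\beta,0}$, exact | 3.5626 | 11.646 | 104.84 |
| $g_{\beta,0}$, surmise | 3.375 | 11.164 | 100.48 |
| $g_{\beta,0}$, surmise with fit | 3.608 | 11.743 | 104.08 |
| $g_{\beta+1,0}$ | 8.9064 | 46.584 | 733.87 |
| $g_{\beta+2,0}$ | 12.182 | 111.25 | – |
| $g_{\beta+3,0}$ | 11.745 | 196.43 | – |

TABLE I. Coefficients determined by $\langle s^2\rangle$ and $\langle s^4\rangle$, with moments computed from the values in Ref. [3]. No numerical value enters the proofs.

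*Analyticity and growth* – We turn to the proofs. They use two known facts about random matrices.

(i) Put the circular ensemble of size $N$ on a circle of length $N$. For ordered arguments, its $n$-point correlation function is an $n\times n$ determinant ($\beta=2$) or a $2n\times2n$ Pfaffian ($\beta=1,4$). The entries are entire functions of differences of the arguments, bounded on $[-N,N]$ uniformly in $N$. They converge locally uniformly in $\mathbb C$ to the entries for the bulk of the Gaussian ensemble [1,2].

(ii) Let $E(j;s)$ be the bulk probability of exactly $j$ levels in an interval of length $s$. As $s\to\infty$, both $E(0;s)$ and $E(0;s)+E(1;s)$ equal $\exp[-\beta\pi^2s^2/16+o(s^2)]$ [10].

By stationarity, the integrals of $\mathrm{Prob}(b>t)$ and $\mathrm{Prob}(a+b>t)$ over $t>s$ are $E(0;s)$ and $2E(0;s)+E(1;s)$. These two monotone tails thus also have the asymptotics in (ii). Using $\mu_k\ge(\pi s)^{2k}\,\mathrm{Prob}(b>s)$ at $(\pi s)^2=16k/\beta$, we get

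$$\mu_k\ge k!\,(16/\beta)^k\,e^{-o(k)}.\tag{14}$$

Below, $\langle\cdot\rangle_N$ is the average over the circular ensemble given a level at $0$, and $\rho_N(a,b)$ is the density of the two adjacent spacings. Constants $C$ may change from line to line. By (i), the number of levels in a unit interval has moments bounded uniformly in $N$ and in the interval. By Minkowski's inequality, every moment of

$$\Sigma=\sum_x\frac1{1+x^2}$$

is then bounded uniformly in $N$. Here $x$ runs over the periodically continued levels.

Inclusion–exclusion writes $\rho_N(a,b)$ as an alternating sum of correlation functions at $-a,0,b$ and at further points. The term $(i,j)$ is integrated over $i$ ordered points in $(-a,0)$ and $j$ ordered points in $(0,b)$. After rescaling these points by $a$ and $b$, it is entire in $(a,b)$. On a compact subset of $\mathbb C^2$, Hadamard's inequality bounds it by $C^nn^{n/2}/(i!\,j!)$, with $n=i+j+3$. Hence $\rho$ is entire, and $\rho_N\to\rho$ locally uniformly in $\mathbb C^2$.

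Now place three consecutive levels at $0<x<S$ and the others at $y_i\in(S,N)$. With $\epsilon=\pi/N$, the joint law of the levels gives

$$\rho_N(x,S-x)=\int T(x)^\beta\,d\omega_S(y),\qquad T(x)=\sin\epsilon x\,\sin\epsilon(S-x)\prod_{i=1}^{N-3}\sin\epsilon(y_i-x),\tag{15}$$

where $\omega_S$ is a positive measure independent of $x$. This identity extends to complex $x$ and exhibits a zero of order at least $\beta$ at $x=0$. A symmetric entire function of $(a,b)$ is entire in $S=a+b$ and $q=ab$. Therefore

$$\rho(a,b)=\sum_{m\ge\beta}f_m(S)\,q^m,\tag{16}$$

with entire coefficients $f_m$.

The function $T(z)^\beta e^{i\beta\pi z}$ is bounded in the upper half-plane, so it is the Poisson integral of its boundary values. The same holds for $T(z)^\beta e^{-i\beta\pi z}$ in the lower half-plane. (Ref. [11] uses a similar bound for correlation functions.) Averaging over the unit disk around $z$ gives, for every complex $z$,

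$$|T(z)|^\beta\le C(1+|z|)^2e^{\beta\pi|z|}\int_{-\infty}^\infty\frac{|T(x)|^\beta}{1+x^2}\,dx.\tag{17}$$

For any real $x$, the integral $\int|T(x)|^\beta d\omega_S$ is the density for finding levels at $S$ and $x$ and no other level in $(0,S)$. In such a configuration, $S$ is the first or the second level after $0$. Let $H_N(S)$ be the supremum over $z$ of $|\rho_N(z,S-z)|(1+|z|)^{-2}e^{-\beta\pi|z|}$. Equation (17) and Hölder's inequality give, for $0<\delta<1$,

$$\int_s^NH_N\,dS\le C\big\langle\Sigma\,\mathbf 1\{\text{second level}\ge s\}\big\rangle_N\le C_\delta\,\mathrm{Prob}_N(a+b\ge s)^{1-\delta}.$$

The analogous supremum $H$ for $\rho$ is at most $\liminf H_N$. Fatou's lemma and (ii) thus yield, for every $\delta>0$ and $s\ge0$,

$$\int_s^\infty H\,dS\le C_\delta\,e^{-(1-\delta)\beta\pi^2s^2/16}.\tag{18}$$

One root of $z(S-z)=q$ satisfies $|z|\le|q|^{1/2}$. Cauchy's estimate on the circle $|q|=(2m/\beta\pi)^2$ then gives $|f_m(S)|\le Cm^3(\beta\pi)^{2m}H(S)/(2m)!$. We may therefore define

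$$g_{m,k}=\pi^{2k}\int_0^\infty S^{2m+2k+1}f_m(S)\,dS.\tag{19}$$

By Eq. (18), uniformly for $m+k=n$, and even with $|f_m|$ in place of $f_m$,

$$|g_{m,k}|\le W_{m,k}\,e^{o(n)},\qquad W_{m,k}=\frac{\beta^{2m}}{(2m)!}\Big(\frac{16}\beta\Big)^nn!.\tag{20}$$

In Eq. (2) we have $S=(1+r)b$ and $q=S^2u$, so integrating Eq. (16) term by term gives Eq. (7). Since $W_{m,0}=(4\beta)^me^{o(m)}/m!$, the function $G$ is entire of type at most $4\beta$.

*Large-$N$ equations* – The recursions come from linear differential equations for $\rho$. Define

$$L_1=\partial_a-\partial_b,\qquad L_2=-\partial_a\frac1a-\partial_b\frac1b-\frac{\beta\pi^2}2,\qquad L_3=\partial_a\frac1{a^2}-\partial_b\frac1{b^2},$$

where derivatives act on everything to their right, and put

$$A=L_1^2-2L_2,\qquad B=L_1^3-2\beta L_1L_2+\beta(\beta+1)L_3.$$

We show that

$$A\rho=0\ \ \text{(GOE)},\qquad B\rho=0\ \ \text{(GUE)},\qquad BA\rho=0\ \ \text{(GSE)}.\tag{21}$$

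These are null-vector equations of conformal field theory [12], attached to the middle level. That Coulomb gas integrals obey such equations is classical [13], and the product $BA$ reflects the known embeddings of Verma modules [14]. We give a direct proof by integration by parts, the method of loop equations (see Refs. [15,16] for recent uses in the bulk).

Given a level at $0$, the other $N-1$ levels $x_i\in(0,N)$ have density

$$\Phi\propto\prod_i|\sin\epsilon x_i|^\beta\prod_{i<i'}|\sin\epsilon(x_i-x_{i'})|^\beta.$$

The adjacent spacings are $b=\min x_i$ and $a=N-\max x_i$. Put $c_i=\epsilon\cot\epsilon x_i$ and $t_l=\sum_ic_i^l$. We have $\partial_ic_i=-c_i^2-\epsilon^2$, and the addition formula for the cotangent gives

$$-\frac1\Phi\sum_i\partial_i(c_i^{j-1}\Phi)=(j-1)(t_j+\epsilon^2t_{j-2})-\beta t_j+\beta\sum_{i<i'}\frac{c_i^{j-1}-c_{i'}^{j-1}}{c_i-c_{i'}}\,(c_ic_{i'}+\epsilon^2).$$

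Likewise $-\sum_ic_i^{j-1}\partial_it_l=l(t_{l+j}+\epsilon^2t_{l+j-2})$.

Let $\phi(a,b)$ be real, smooth and compactly supported in the open quadrant, and let $F$ be a polynomial in $t_1,t_2,\dots$. The function $c_i^{j-1}\phi F\Phi$ is Lipschitz and compactly supported in $(0,N)^{N-1}$. Hence

$$\int\sum_i\partial_i\big(c_i^{j-1}\phi F\Phi\big)\,dx=0.\tag{22}$$

To take $N\to\infty$ we need uniform moment bounds. On the support of $\phi$ we have $|t_l|\le C\Sigma$ for $l\ge2$. For $t_1$, use Eq. (22) with $j=1$, $F=t_1^{2l-1}$ and $\phi^{2l}$ in place of $\phi$. This gives

$$\beta\langle(\phi t_1)^{2l}\rangle_N\le C\big\langle|\phi t_1|^{2l-1}+(1+\Sigma)|\phi t_1|^{2l-2}\big\rangle_N.$$

By Hölder's inequality the left side is bounded uniformly in $N$.

For $j\le3$, all the terms carrying $\epsilon^2$ in Eq. (22) therefore vanish in the limit, with one exception. For $j=2$ the constant $\beta\epsilon^2\binom{N-1}2$ tends to $\beta\pi^2/2$, which is the constant in $L_2$. With $L_j^*$ the transpose of $L_j$, we obtain

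$$\langle F\,L_j^*\phi\rangle_N=\langle\phi\,\Lambda_jF\rangle_N+o(1),\tag{23}$$

where $D_j=\sum_{l\ge1}l\,t_{l+j}\,\partial/\partial t_l$ and

$$\begin{aligned}\Lambda_1&=-\beta t_1+D_1,\\ \Lambda_2&=\tfrac\beta2t_1^2+\big(1-\tfrac{3\beta}2\big)t_2+D_2,\\ \Lambda_3&=\beta t_1t_2+(2-2\beta)t_3+D_3.\end{aligned}$$

Iterating Eq. (23) gives

$$\iint\phi\,L_{j_1}\cdots L_{j_l}\rho\;da\,db=\lim_{N\to\infty}\langle\phi\,\Lambda_{j_1}\cdots\Lambda_{j_l}1\rangle_N.$$

It is thus enough to check Eq. (21) with $\Lambda_j$ in place of $L_j$ and the polynomial $1$ in place of $\rho$. First,

$$(\Lambda_1^2-2\Lambda_2)1=(\beta-1)(\beta t_1^2+2t_2),\tag{24}$$

which vanishes for $\beta=1$. For $\beta=2$ the claim follows from $(\Lambda_1^2-4\Lambda_2)1=6t_2$ and $\Lambda_1t_2=2t_3-2t_1t_2=-\Lambda_31$. For $\beta=4$, Eq. (24) equals $6w$ with $w=2t_1^2+t_2$, and

$$\begin{aligned}(\Lambda_1^2-8\Lambda_2)w&=40(t_1^2t_2+t_2^2-t_1t_3)-10t_4,\\ \Lambda_3w&=8t_1^3t_2+4t_1t_2^2-12t_1^2t_3-6t_2t_3+4t_1t_4+2t_5.\end{aligned}$$

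Applying $\Lambda_1$ to the first line gives $-20$ times the second. This completes the proof of Eq. (21).

*Derivation of the recursions* – Set $\sigma=\pi^{-2}A\rho$ for the GOE and GSE, and $\sigma=\rho$ for the GUE. Then $\sigma=0$ for the GOE, and $B\sigma=0$ in the other two cases. Using $L_1S=0$, $L_1q=b-a$ and $(b-a)^2=S^2-4q$, one finds for any $f(S)$

$$A(fq^m)=(m-1)(m+2)S^2fq^{m-2}+\big[2Sf'-(4m^2+2m-4)f\big]q^{m-1}+\beta\pi^2fq^m,\tag{25}$$

$$\begin{aligned}\frac{B(fq^m)}{b-a}={}&(m-2)(m+\beta-1)(m+\beta)S^2fq^{m-3}+\beta^2\pi^2mfq^{m-1}\\&+(2m+\beta-1)\big[\beta Sf'-(2m^2+(\beta-2)m-2\beta)f\big]q^{m-2}.\end{aligned}\tag{26}$$

In particular $\sigma=\sum_{m\ge2}\sigma_m(S)q^m$. Define $h_{m,k}$ by Eq. (19) with $\sigma_m$ in place of $f_m$, and set $\nu_k=\iint(\pi b)^{2k}\sigma\,da\,db$.

Here and in the integrations by parts below, we insert a smooth cutoff $\chi(S/R)$ or $\chi(a/R)\chi(b/R)$ and let $R\to\infty$. Once all derivatives are moved off $f_m$ and $\rho$, the terms containing a derivative of $\chi$ tend to zero, because $|f_m|$ and $\rho$ have finite moments of every order.

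Take the coefficient of $q^{m-1}$ in $A\rho=\pi^2\sigma$, multiply by $\pi^{2k}S^{2m+2k+1}$ and integrate. The operator $S\partial_S$ becomes the factor $-(2m+2k+2)$, and Eq. (25) gives Eq. (9). The coefficient of $q^{m-2}$ in $B\sigma/(b-a)=0$ gives Eq. (11) in the same way.

The link with $p(s)$ comes from the boundary $a=0$. There $\rho=abf_1(b)+O(a^2)$, so integrating $A\rho=\pi^2\sigma$ over $a$ gives

$$\pi^2\bar\sigma=p''+2(p/b)'+\beta\pi^2p-3bf_1(b),\qquad\bar\sigma(b)=\int_0^\infty\sigma\,da.\tag{27}$$

Similarly $\sigma=a^2b^2\sigma_2(b)+O(a^3)$. In $B\sigma=0$, only the part $\partial_a^3+2\beta\partial_a^2a^{-1}+\beta(\beta+1)\partial_aa^{-2}$ of $B$ leaves a boundary term, and

$$\bar\sigma'''+2\beta(\bar\sigma/b)''+\beta(\beta+1)(\bar\sigma/b^2)'+\beta^2\pi^2\bar\sigma'=-(\beta+1)(\beta+2)\,b^2\sigma_2(b).\tag{28}$$

Both identities are understood weakly in $b$, with the cutoffs above. Integrating Eq. (27) against $\pi^{2k}b^{2k+2}$ gives Eq. (8), and integrating Eq. (28) against $\pi^{2k}b^{2k+3}$ gives Eq. (10). These weights leave no boundary term at $b=0$.

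*Lower bound* – The idea is to run the recursions toward decreasing $m$. High moments of $p(s)$ are large by Eq. (14), and this forces some high coefficient of $G$ to be large too.

Normalize the arrays by

$$Y_n(k)=g_{n-k,k}/W_{n-k,k},\qquad X_n(k)=h_{n-k,k}/W_{n-k,k}.$$

For the GUE we have $X=Y$. For the GOE, where $h=0$, we redefine $X$ to be $Y$. Let $(m_0,k_0)=(1,0),(2,0),(2,1)$ for $\beta=1,2,4$, and consider $X_n(k)$ only for $k\ge k_0$. With $n=m+k$,

$$\frac{W_{m-1,k+1}}{W_{m,k}}=\frac{2m(2m-1)}{\beta^2},\qquad\frac{W_{m+1,k}}{W_{m,k}}=\frac{16\beta(n+1)}{(2m+1)(2m+2)}.\tag{29}$$

By Eqs. (20), (9) and (29), both $|X_n(k)|$ and $|Y_n(k)|$ are at most $e^{o(n)}$, uniformly in $k$. For large $k$, Eqs. (8) and (10) give $g_{1,k}\ge\mu_{k+1}/3$ for the GOE and $h_{2,k}\ge\mu_{k+1}$ otherwise. Equation (14) then implies

$$X_n(n-m_0)\ge e^{-o(n)}.\tag{30}$$

Equation (9) for the GOE, and Eq. (11) otherwise, become

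$$X_n(k+1)=\big[1+O(n/m^2)\big]X_n(k)+O(n/m^2)\,X_{n+1}(k)\tag{31}$$

for $m=n-k>m_0$, with uniform constants. For a sequence $x$ write

$$\|x\|_n=\sup_{i\ge0}\,n^{-i/2}|x_{n+i}|.$$

Fix $n$ and let $U(k)=\max_{0\le i\le n-k}n^{-i/2}|X_{n+i}(k)|$. By Eq. (31),

$$U(k+1)\le\big[1+Cn^{3/2}/(n-k)^2\big]U(k).$$

Since $\prod_{m\ge1}(1+x^2/m^2)\le e^{\pi x}$ for $x>0$, the product of all these factors is $e^{O(n^{3/4})}$. Going from $k=k_0$ to $k=n-m_0$ and using Eq. (30), we obtain $\|X(k_0)\|_n\ge e^{-o(n)}$. For the GOE and GUE this says that

$$\|Y(0)\|_n\ge e^{-o(n)}.\tag{32}$$

For the GSE we must still pass from $X$ to $Y$. Put $K=\lfloor n/2\rfloor$, set $X_n(0)=0$, and let

$$V_n=\max_{0\le k\le K}2^{-k}\big(|X_n(k)|+|Y_n(k)|\big),\qquad\eta_n=\frac{V_n+V_{n+1}}n.$$

For $k<K$, Eqs. (31) and (9) read

$$\begin{aligned}X_n(k+1)&=X_n(k)+O(2^k\eta_n)&&(k\ge1),\\ X_n(k+1)&=4Y_n(k+1)-16Y_n(k)+O(2^k\eta_n)&&(k\ge0).\end{aligned}$$

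The first line gives $X_n(k)=X_n(1)+O(2^k\eta_n)$ for $1\le k\le K$. By the second, the quantity $y(k)=Y_n(k)+X_n(1)/12$ satisfies

$$y(k)=\tfrac14\,y(k+1)+O(2^k\eta_n).$$

Iterating down from $k=K$, where $|y(K)|\le e^{o(n)}$, gives $2^{-k}|y(k)|\le C(\eta_n+2^{-n/3})$. The case $k=0$ bounds $X_n(1)$ in terms of $Y_n(0)$, and substituting back yields

$$V_n\le C\big(|Y_n(0)|+\eta_n+2^{-n/3}\big).$$

The quantity $\|V\|_n$ is finite, and $\|\eta\|_n\le2n^{-1/2}\|V\|_n$. For large $n$ the term $\eta$ can thus be absorbed in the left side, so that

$$\|X(1)\|_n\le2\|V\|_n\le C\big(\|Y(0)\|_n+2^{-n/3}\big).$$

This proves Eq. (32) for the GSE as well.

*Optimal rates* – We use Bernstein's theorem [17]. Let a function on an interval be analytic and bounded by $M$ inside the ellipse with foci at the endpoints and with semi-axes adding up to $R$ half-lengths. Then its best uniform error at degree $n$ is at most $2MR^{-n}/(R-1)$. Conversely, uniform errors $O(R^{-n})$ imply analyticity inside that ellipse.

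The measure $dr/(1+r)^2$ has unit mass, so $\Delta_n$ is at most the best uniform error for $G$ on $[0,\frac14]$. On the ellipse we have $|u|\le R/16+1$, and $G$ has type at most $4\beta$. The choice $R=4n/\beta$ gives

$$\Delta_n\le(e\beta/4n)^n\,e^{o(n)}.\tag{33}$$

For the opposite inequality, put $\xi=(1-r)/(1+r)$. Then $4u=1-\xi^2$ and $dr/(1+r)^2=|d\xi|/2$. Expand $G$ in Legendre polynomials,

$$G=\sum_m\lambda_m\mathcal P_{2m}(\xi),\qquad\mathcal P_{2m}(\xi)={}_2F_1\big(-m,m+\tfrac12;1;4u\big).$$

The series converges locally uniformly in the plane because $G$ is entire. Orthogonality and the bound $|\mathcal P_{2m}|\le1$ on $[-1,1]$ imply

$$|\lambda_m|\le(4m+1)\Delta_n\qquad(m>n).\tag{34}$$

Set $\alpha_m=16^m\lambda_m/W_{m,0}$, and note that $16^{-m}W_{m,0}=(e\beta/4m)^me^{o(m)}$. Equations (33) and (34) give $|\alpha_m|\le e^{o(m)}$.

The coefficient of $u^l$ in $\mathcal P_{2m}$ has modulus at most $4^l\binom ml\binom{m+l}l\le16^l\binom{m+l}{2l}$. Since $W_{m+1,0}/W_{m,0}=8\beta/(2m+1)$, it follows that

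$$|Y_l(0)|\le\sum_{i\ge0}\binom{2l+i}i\frac{W_{l+i,0}}{16^i\,W_{l,0}}\,|\alpha_{l+i}|\le\sum_{i\ge0}\frac{(\beta/2)^i}{i!}\,|\alpha_{l+i}|.$$

Therefore $\|Y(0)\|_n\le e^{\beta\sqrt n/2}\|\alpha\|_n$. By Eq. (32), for every large $n$ there is an $i\ge0$ with $|\alpha_{n+i}|\ge n^{i/2}e^{-o(n)}$. The upper bound on $\alpha$ forces $i\ln n=o(n)$, and so

$$|\lambda_{n+i}|\ge(e\beta/4n)^n\,e^{-o(n)}.$$

By Eq. (34) the same lower bound holds for $\Delta_{n-1}$. Together with Eq. (33), this proves Eq. (5).

A type smaller than $4\beta$ would improve Eq. (33) and contradict Eq. (5), so the type of $G$ is exactly $4\beta$. In particular $G$ is transcendental, and no algebraic formula for $P(r)$ can be exact.

It remains to prove Eq. (6). By Eqs. (7) and (13), with $u=v/(1+2v)$, the function $(1+r)^2(P-P_W)$ is analytic in $v$ outside the segment $[-1,-\frac12]$. The point $v=-\frac12$ corresponds to $u=\infty$. Near it, Eq. (13) stays bounded while $G$ does not, so this point is a true singularity. The ellipse through it with foci $0$ and $\frac12$ has $R=3+2\sqrt2$. Bernstein's theorem gives Eq. (6) for the uniform error, which dominates $\Delta_n'$.

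Conversely, suppose that $\Delta_n'=O(\theta^n)$ with $\theta<1$, and let $Q_n$ be the minimizers. We have $|dv|\le C\,dr/(1+r)^2$, and Nikolskii's inequality [17] states that $\sup|Q|\le Cn^2\int_0^{1/2}|Q|\,dv$ at degree $n$. Hence $\sup|Q_{n+1}-Q_n|=O(n^2\theta^n)$. Summing shows that the uniform error is $O(n^2\theta^n)$ too, so $\theta\ge3-2\sqrt2$. This completes the proof of Eq. (6).

*Applications* – The usual measure of chaoticity is $\langle\tilde r\rangle=2\int_0^1rP(r)\,dr$. Integrating Eq. (7) term by term gives, in all three ensembles, the factorially convergent series

$$\langle\tilde r\rangle=\sum_{m\ge\beta}\frac{g_{m,0}}m\left[\frac{m!\,(m+1)!}{(2m+1)!}-\frac1{4^m}\right].\tag{35}$$

As a numerical check, the four terms of Table I carry probability $0.9963$ for the GOE and $0.9684$ for the GUE. Assigning the missing weight to the fifth term gives $\langle\tilde r\rangle\approx0.5307$ and $0.5996$. These are close to the value $0.5307(1)$ of Ref. [5] and the value $0.59975$ of Ref. [8].

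For the GOE, the mean of $r$ itself has a closed form. Integrate $A\rho=0$ against $ab$. There are no boundary terms, and $A^*(ab)=\pi^2ab-2-2a/b-2b/a$. Hence $4\langle r\rangle=\pi^2\langle ab\rangle-2$. As in Ref. [9], we now use the Mehta–Dyson theorem that alternate GOE levels form a GSE spectrum [1]. It gives $\langle(a+b)^2\rangle_{\rm GOE}=4\langle s^2\rangle_{\rm GSE}$, and therefore

$$\langle r\rangle_{\rm GOE}=\frac{\pi^2}4\Big(2\langle s^2\rangle_{\rm GSE}-\langle s^2\rangle_{\rm GOE}\Big)-\frac12\approx1.7765876.\tag{36}$$

The surmise gives $7/4$, and the fit of Ref. [5] to data at $N=1000$ gives $1.7781(1)$.

*Conclusion* – In the bulk of the three classical ensembles at infinite size, the ratio distribution is determined linearly by the nearest-neighbor spacing distribution. Equations (7)–(11) make this relation explicit, and turn the polynomial correction of Ref. [5] into an exact expansion with no fitted parameter.

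The same relation limits what polynomial expansions can achieve. In the variable of Ref. [5], a singularity at $r=-1$ fixes the geometric rate $3-2\sqrt2$ for all three ensembles. The variable $u$ sends that singularity to infinity. The optimal error is then $[(e\beta+o(1))/4n]^n$, with a constant set by the probability of large gaps.
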